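\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE \bf Minimum-time pursuit-evasion games with a team of faster pursuers\\ in spaces of different dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimum-time game between an evader confined to $\R^k\subseteq\R^n$ and $m$ faster pursuers moving in $\R^n$, each with its own speed and capture radius. For one pursuer, the time obtained from isochrones is known to be the value. For $n\ge2$, we prove that it is the value at every initial state if and only if $m\le k$. For point capture and any number of pursuers, we give a necessary and sufficient geometric condition for it to be the value at a given state. Whenever the projections of the pursuers onto $\R^k$ do not surround the evader, we obtain a formula for the value and optimal strategies. At all other states the formula is correct within a factor that depends only on the smallest speed ratio. Finally, for an evader on a line and two pursuers, where the isochron time can fail, we determine the value at every state by four second-order cone programs.
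\end{abstract}

\section{INTRODUCTION}

Pursuit-evasion (PE) games often involve players who do not share a motion space, as when aircraft chase a ground vehicle. Li, Wang and Xie \cite{Li} solved such a game for one faster pursuer in 3D space, an evader in a plane and point capture. Their Theorem~1 states that the optimal capture time is given by the intersection of isochrones: the evader runs to the point of its dominance region that the pursuer reaches last. The same construction defines an \emph{isochron time} for any team of pursuers, and we ask when this time is the value.

The geometric method goes back to Isaacs \cite{Isaacs}. It is well understood when the payoff depends only on where the evader is captured. The dominance region then solves the game for any number of faster pursuers \cite{Dorothy}, also with capture radii and nonconvex costs \cite{Huang} and, for convex targets, in discrete time \cite{IK}. Games of capture time are listed in \cite{Dorothy} as needing further work.

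For capture time, the planar game with two pursuers is treated in \cite{Isaacs,Garcia}, and with a capture radius in \cite{Wasz}. Sufficient conditions for optimality of a pursuit time with many pursuers in a common space appear in \cite{IL,IR}. For three or more pursuers in the plane, Von Moll et al.\ \cite{VM19} found the open-loop solution from Apollonius circles and Voronoi diagrams. Its capture time is the isochron time. It was then shown that these policies need not form a feedback saddle point, and bounds on the capture time were given \cite{VM20}. The region of states in which they are optimal was explored numerically in \cite{Pachter}. To our knowledge, the states at which the isochron time is the value have not been characterized, even for three pursuers in the plane.

In this paper, $m$ faster pursuers move in $\R^n$ and the evader moves in $\R^k$. We extend Theorem~1 of \cite{Li} in three steps. First, we show that a weighted team acts like a single flying pursuer. This gives the value whenever the evader is not surrounded, and two-sided bounds otherwise (Theorem~\ref{th1}). Second, for point capture, we characterize the states at which the isochron time is the value, for every $m$, $k$, $n$ and all speed ratios above one (Theorem~\ref{th2}). This is the main result, and it covers the planar game of \cite{VM19,VM20,Pachter}. It also yields the sharp threshold $m\le k$ for $n\ge2$ and arbitrary capture radii (Corollary~\ref{cor}). Third, we find the value at all states in the first case beyond the threshold, $k=1$ and $m=2$ (Theorem~\ref{th3}).

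The pursuit law in the first step is a variant of parallel pursuit \cite{Petrosjan,Psh}. Letting each pursuer guard a half-space is also a known device of group pursuit, cf.\ \cite{Psh,IL,IR}. For $n=k$ and point capture, the sufficient conditions of Theorem~\ref{th1} may overlap with those of \cite{IL,IR}, and we claim no priority for that special case. The third step uses stable sets in the sense of \cite{KS}. Evader paths with one turn were used for lower bounds in the equal-speed game in \cite{CG}.

Section~\ref{s2} sets up the game. Section~\ref{s3} derives the team formula, Section~\ref{s4} proves the characterization, and Section~\ref{s5} solves the game on a line. Section~\ref{s6} works out two examples, and Section~\ref{s7} concludes.

\section{Game of a team with different dimensions}\label{s2}

\subsection{Problem Formulation}
Let $1\le k\le n$, and regard $\R^k$ as a coordinate subspace of $\R^n$. The evader $E(\tau)\in\R^k$ and the pursuers $P_i(\tau)\in\R^n$ obey
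\begin{align}
\dot E=v,\qquad \dot P_i=u_i,\quad i=1,\dots,m,
\end{align}
with measurable controls. Written without an argument, $E$ and $P_i$ are the initial positions, and $\bm{x}=(E,P_1,\dots,P_m)$. Let $p_i$ be the orthogonal projection of $P_i$ onto $\R^k$. Closed balls $\B(y,r)$ and interiors are taken in $\R^k$. The evader is \emph{surrounded} if $E$ lies in the interior of $\conv\{p_1,\dots,p_m\}$.

The capture time $t_f$ is the first $\tau$ with $\|P_i(\tau)-E(\tau)\|\le\rho_i$ for some $i$. \emph{Point capture} means that all $\rho_i=0$. We scale time so that the evader's maximum speed is one, and assume the following throughout.

\begin{assumption}
The controls satisfy $\|v\|\le1$ and $\|u_i\|\le\delta_i$, where $\delta:=\min_i\delta_i>1$.
\end{assumption}
\begin{assumption}
For all $i$, $\|E-P_i\|>\rho_i\ge0$.
\end{assumption}

\begin{problem}[Value]\label{pr1}
The pursuers minimize $t_f$ and the evader maximizes it. Find the value and optimal strategies.
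\end{problem}
\begin{problem}[Validity of isochrones]\label{pr2}
Determine the states at which the value equals the isochron time.
\end{problem}

\subsection{Isochron time}
Call a pair $(y,t)$ with $y\in\R^k$ \emph{safe} if
\begin{align}
\|y-E\|\le t,\qquad \|y-P_i\|\ge\delta_it+\rho_i\quad\text{for all }i.
\end{align}
These closed conditions force $t\le\|E-P_1\|/(\delta_1-1)$, and they hold for $(E,t)$ with small $t>0$. Hence the \emph{isochron time}
\begin{align}
T(\bm{x})=\max\{t:\ (y,t)\text{ is safe for some }y\}
\end{align}
exists, is positive, and is upper semicontinuous in $\bm{x}$. We call $y$ a \emph{last point} if $(y,T)$ is safe. Equivalently, $y$ maximizes the team's arrival time $\min_i(\|y-P_i\|-\rho_i)/\delta_i$ over the intersection of the dominance regions $\{y:\|y-P_i\|\ge\delta_i\|y-E\|+\rho_i\}$.

\begin{lemma}\label{l1}
(a) If $(y,t)$ is safe, an evader following any admissible path with $E(t)=y$ is not captured before time $t$.

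(b) If every point of $\B(E,t)$ is within $\delta_it+\rho_i$ of some $P_i$, then $T\le t$.
\end{lemma}
\begin{proof}
On a path as in (a), for $\tau<t$ and every $i$,
\[
\|E(\tau)-P_i\|\ge\|y-P_i\|-(t-\tau)>\delta_i\tau+\rho_i .
\]
This proves (a). If $T>t$, the same inequality for a path reaching a last point at time $T$ shows that $E(t)\in\B(E,t)$ violates the hypothesis of (b).
\end{proof}

\subsection{Differential game}
A strategy of the team is a nonanticipative map from $v(\cdot)$ to $(u_1(\cdot),\dots,u_m(\cdot))$. The value is
\begin{align}
V(\bm{x})=\inf_{\text{strategies}}\ \sup_{v(\cdot)}\ t_f .
\end{align}
Lemma~\ref{l1} gives the familiar bound $V\ge T$. We let the pursuers copy the evader's velocity after capture. Thus $t_f\le t$ holds exactly when $\|P_i(t)-E(t)\|\le\rho_i$ for some $i$.

\begin{remark}\label{r1}
By heading straight at the evader, a pursuer closes a remaining gap $\eta$ within time $\eta/(\delta-1)$. This has three consequences.
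\begin{itemize}
\item Moving each initial position by at most $\eta$ changes $V$ by at most $2\eta/(\delta-1)$, so $V$ is continuous.
\item Setting all radii to zero increases $V$ by at most $\max_i\rho_i/(\delta-1)$.
\item Executing a strategy with delay $h$ costs at most $h+h/(\delta-1)$. So $V$ is unchanged if the pursuers observe only past and present positions.
\end{itemize}
The evader strategies below use only positions.
\end{remark}

\section{PE game of a team}\label{s3}

We first describe what one pursuer can guarantee by a given time $t>0$. For $w\in\B(0,1)$, define
\begin{align}
\ell_i(w,t)={}&\|E-P_i\|^2+2t\ip{E-P_i}{w}\nonumber\\
&+t^2-(\delta_it+\rho_i)^2 ,
\end{align}
which is affine in $w$. Put $D_i=\delta_i+\rho_i/t$ and $b_i=(E-P_i)/t$, and consider the strategy
\begin{align}
u_i&=\frac{\delta_i}{D_i}\big(v+\mu_i(v)b_i\big),\label{strat}\\
\mu_i(v)&=\frac{-\ip{b_i}{v}+\sqrt{\ip{b_i}{v}^2+(D_i^2-1)\|b_i\|^2}}{\|b_i\|^2}.\nonumber
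\end{align}

\begin{lemma}\label{l2}
Strategy \eqref{strat} is admissible. It captures by time $t$ whenever the mean velocity $\bar v=(E(t)-E)/t$ satisfies $\ell_i(\bar v,t)\le0$.
\end{lemma}
\begin{proof}
The function $\mu_i$ is convex, and $\mu_i(v)$ is the only positive root of the polynomial
\begin{align}
\mu\mapsto\|b_i\|^2\mu^2+2\ip{b_i}{v}\mu+1-D_i^2 .\label{quad}
\end{align}
Let a fictitious point $F$ start at $P_i$ and move with velocity $v+\mu_i(v)b_i$. Then $\|\dot F\|^2=\|v\|^2-1+D_i^2\le D_i^2$. Hence $\|u_i\|\le\delta_i$, and for $\tau\le t$,
\begin{align*}
\|P_i(\tau)-F(\tau)\|&\le(D_i-\delta_i)\tau\le\rho_i,\\
E(\tau)-F(\tau)&=\Big(t-\int_0^\tau\mu_i(v(s))\,ds\Big)b_i .
\end{align*}
For $v=\bar v$, the value of \eqref{quad} at $\mu=1$ is $\ell_i(\bar v,t)/t^2\le0$, so $\mu_i(\bar v)\ge1$. Jensen's inequality gives $\int_0^t\mu_i(v(s))\,ds\ge t$. Thus $F(\tau)=E(\tau)$ for some $\tau\le t$, and capture has occurred by then.
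\end{proof}

Next we combine the pursuers. For weights $\lambda_i\ge0$ with $\sum_i\lambda_i=1$, put $p_\lambda=\sum_i\lambda_ip_i$ and
\[
d_\lambda=\|E-p_\lambda\|,\qquad z_\lambda^2=\sum_i\lambda_i\|P_i-p_\lambda\|^2 .
\]
These are the horizontal distance and the squared altitude of a virtual pursuer above $p_\lambda$. Since $p_\lambda-\sum_i\lambda_iP_i$ is orthogonal to $\R^k$, we have $d_\lambda^2+z_\lambda^2=\sum_i\lambda_i\|E-P_i\|^2$. Therefore the equation
\begin{align}
(d_\lambda+t)^2+z_\lambda^2=\sum_i\lambda_i(\delta_it+\rho_i)^2\label{virt}
\end{align}
has exactly one positive root,
\begin{align}
t_\lambda=\frac{B_\lambda+\sqrt{B_\lambda^2+A_\lambda C_\lambda}}{A_\lambda},\label{tl}
\end{align}
where
\begin{align*}
A_\lambda&=\sum_i\lambda_i\delta_i^2-1>0,\qquad B_\lambda=d_\lambda-\sum_i\lambda_i\delta_i\rho_i,\\
C_\lambda&=\sum_i\lambda_i\big(\|E-P_i\|^2-\rho_i^2\big)>0 .
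\end{align*}
Define $U(\bm{x})=\min_\lambda t_\lambda$.

\begin{theorem}[Team formula]\label{th1}
At every state, the strategies \eqref{strat} with $t=U$ capture by time $U$, and
\begin{align}
\sqrt{1-\delta^{-2}}\;U\le T\le V\le U .\label{bounds}
\end{align}
Moreover, $V=T=U$ in each of the following cases:
\begin{itemize}
\item[(i)] the evader is not surrounded, which is always so if $m\le k$;
\item[(ii)] some minimizing $\lambda$ has $d_\lambda>0$.
\end{itemize}
In both cases these strategies are optimal for the team, and a straight run at full speed is optimal for the evader. In case (ii) its direction is $(E-p_\lambda)/d_\lambda$.
\end{theorem}
\begin{proof}
For every $\lambda$,
\begin{align}
\max_{w\in\B(0,1)}\sum_i\lambda_i\ell_i(w,U)=C_\lambda+2B_\lambda U-A_\lambda U^2 .\label{mx}
\end{align}
The right side is nonnegative because $0<U\le t_\lambda$, and it is zero for a minimizing $\lambda$. So every mean velocity $\bar v$ satisfies $\ell_i(\bar v,U)\le0$ for some $i$, and Lemma~\ref{l2} gives capture by time $U$.

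The sum in \eqref{mx} is affine in each of $w$ and $\lambda$. The minimax theorem gives $\max_w\min_i\ell_i(w,U)=0$. Fix $w\in\B(0,1)$ with $\ell_i(w,U)\ge0$ for all $i$, and let $y=E+Uw$. Then
\[
\|y-P_i\|^2\ge(\delta_iU+\rho_i)^2-U^2(1-\|w\|^2).
\]
Let $c=\sqrt{1-(1-\|w\|^2)/\delta^2}$. We have $\|w\|\le c\le1$ and
\begin{align*}
(\delta_iU+\rho_i)^2-(\delta_icU+\rho_i)^2&\ge\delta_i^2U^2(1-c^2)\\
&\ge U^2(1-\|w\|^2).
\end{align*}
Hence $(y,cU)$ is safe. Since $c\ge\sqrt{1-\delta^{-2}}$, this proves \eqref{bounds}.

If $w$ can be chosen with $\|w\|=1$, then $c=1$, and running with velocity $w$ guarantees $t_f\ge U$. In case (i) there is a nonzero $h\in\R^k$ with $\ip{E-P_i}{h}=\ip{E-p_i}{h}\ge0$ for all $i$. Moving $w$ in the direction $h$ until it meets the unit sphere decreases no $\ell_i$, so such a choice exists. In case (ii), $w$ attains the maximum $0$ in \eqref{mx} for that $\lambda$. The only maximizer is $(E-p_\lambda)/d_\lambda$.
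\end{proof}

\begin{remark}
For one pursuer with zero radius, horizontal distance $d$ and altitude $z$, formula \eqref{tl} becomes
\[
\frac{d+\sqrt{(\delta^2-1)z^2+\delta^2d^2}}{\delta^2-1},
\]
which is the value in \cite[Theorem~1]{Li}. Theorem~\ref{th1} thus solves Problem~\ref{pr1} for two flying pursuers against a planar evader at every state, and for any team at every state where the evader is not surrounded.
\end{remark}

\section{Validity of the isochron time}\label{s4}

A surrounded evader has a further option. It can approach a last point, so that the pursuers must commit to that point, and then turn away shortly before arriving. For point capture, this feint turns out to be the only obstruction to $V=T$.

Given a last point $y$, define the active pursuers and the hull of their projections by
\begin{align*}
\mathcal I&=\{i:\ \|y-P_i\|=\delta_iT\},\\
\mathcal Q&=\conv\{p_i:\ i\in\mathcal I\}.
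\end{align*}
Under point capture, $\mathcal I$ is nonempty because $T$ is maximal.

\begin{theorem}[Exact criterion]\label{th2}
Assume point capture, and let $y$ be any last point.
\begin{itemize}
\item[(i)] If $\|y-E\|<T$, then $V=T$ if and only if $\B(y,T)\subseteq\mathcal Q$.
\item[(ii)] If $\|y-E\|=T$, then $V=T$ if and only if the ray $\{E+r(E-y):r\ge0\}$ meets $\mathcal Q$.
\end{itemize}
When the condition fails, there is $\varepsilon>0$ such that the evader can guarantee $t_f\ge T+\varepsilon$ against all motions of the pursuers.
\end{theorem}
\begin{proof}
Take $y$ as the origin. Let $\mathcal S$ be the unit sphere of $\R^k$ in case (i), and let $\mathcal S=\{E/T\}$ in case (ii). In both cases the condition is equivalent to
\begin{align}
\{re:\ r\ge T\}\cap\mathcal Q\ne\emptyset\quad\text{for all }e\in\mathcal S.\label{ray}
\end{align}
Indeed, in case (i), \eqref{ray} makes the support function of $\mathcal Q$ at least $T$ on every unit vector, so $\B(0,T)\subseteq\mathcal Q$. The other implications are immediate.

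\emph{Sufficiency.} Assume \eqref{ray}. We claim that if the evader is at $\theta Te$, with $e\in\mathcal S$ and $0<\theta\le1$, and each active pursuer is at $\theta P_i$, then the active pursuers can capture within time $\theta T$.

By scaling, take $\theta=1$. Choose weights on $\mathcal I$ with $p_\lambda=re$, $r\ge T$. For the evader position $Te$,
\[
d_\lambda=r-T,\qquad z_\lambda^2=\sum_i\lambda_i\|P_i\|^2-r^2=\sum_i\lambda_i\delta_i^2T^2-r^2 .
\]
So $t=T$ solves \eqref{virt}, and Theorem~\ref{th1} proves the claim.

In case (ii) the claim gives $V\le T$ directly. In case (i), the active pursuers fly along $P_i(\tau)=(1-\tau/T)P_i$ until the first time $\tau_1$ with $\|E(\tau_1)\|=T-\tau_1$. Such a time exists in $(0,T]$ by continuity. If $\tau_1=T$, they meet the evader at the origin. Otherwise the claim applies with $\theta=1-\tau_1/T$, and capture again occurs by time $T$.

\emph{Necessity.} Suppose that the ray in \eqref{ray} misses $\mathcal Q$ for some $e\in\mathcal S$.

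First we find the point to which the evader will turn. Strict separation of the compact convex set $\mathcal Q$ from the closed ray gives $h\in\R^k$ with
\[
\ip{h}{e}\ge0,\qquad \ip{h}{p_i}<T\ip{h}{e}\quad(i\in\mathcal I).
\]
After adding a small positive multiple of $e$ to $h$ and normalizing, we may assume that $\|h\|=1$ and $c:=2T\ip{h}{e}>0$. The point $q=ch$ satisfies $\|q-Te\|=T$ and, for $i\in\mathcal I$,
\begin{align}
\|q-P_i\|^2=\delta_i^2T^2+c\big(c-2\ip{h}{p_i}\big)>\delta_i^2T^2 .\label{gap}
\end{align}

Next we define the feint. Choose $\theta_0\in(0,1)$ with $\|\theta_0Te-E\|\le(1-\theta_0)T$. Every small $\theta_0$ works in case (i), and every $\theta_0$ works in case (ii). Write $\tau_\theta=(1-\theta)T$. The feint path goes from $E$ to $\theta_0Te$ with constant velocity in time $\tau_{\theta_0}$, and then continues by
\[
E(\tau_\theta)=\theta Te,\qquad \theta_0\ge\theta\ge0 .
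\]
By Lemma~\ref{l1}, no capture occurs on this path before time $T$.

For any admissible trajectories $P_i(\cdot)$ on $[0,T]$ from the given initial positions, let
\[
g(\theta)=\min_{1\le i\le m}\Big(\frac{\|P_i(\tau_\theta)-\theta q\|}{\delta_i}-\theta T\Big),\quad 0\le\theta\le\theta_0 .
\]
We show that $g(\theta)>0$ for all sufficiently small $\theta>0$. If $P_i(T)\ne0$, the $i$th term tends to $\|P_i(T)\|/\delta_i>0$ as $\theta\to0$. If $P_i(T)=0$, then $\|P_i\|\ge\delta_iT$ forces pursuer $i$ to be active and to fly straight at full speed. In that case $P_i(\tau_\theta)=\theta P_i$, and the $i$th term equals $\theta(\|P_i-q\|/\delta_i-T)$. This is positive by \eqref{gap}.

Thus $\max_\theta g(\theta)$ is a positive function of the trajectories. It is continuous in the uniform norm, and the set of admissible trajectories is compact by the Arzel\`a--Ascoli theorem. Hence there is $\varepsilon>0$ with $\max_\theta g(\theta)\ge\varepsilon$ for all trajectories.

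The evader follows the feint path until the first time $\tau_\theta\ge\tau_{\theta_0}$ at which $g(\theta)\ge\varepsilon$. This test uses only the current positions. The evader is still free at that time, also when $\theta=0$, since then $g(0)>0$. Moreover,
\[
\|\theta q-E(\tau_\theta)\|=\theta T,\qquad \|\theta q-P_i(\tau_\theta)\|\ge\delta_i(\theta T+\varepsilon)
\]
for all $i$. So $(\theta q,\theta T+\varepsilon)$ is safe for the current state. The evader runs to $\theta q$ and waits there. Lemma~\ref{l1} gives $t_f\ge\tau_\theta+\theta T+\varepsilon=T+\varepsilon$.
\end{proof}

This solves Problem~\ref{pr2} for point capture. It also shows exactly how far the theorem of \cite{Li} extends, for arbitrary radii.

\begin{corollary}[Team size]\label{cor}
Let $n\ge2$, and fix any speeds $\delta_i>1$ and radii $\rho_i\ge0$. Then $V=T$ at every state if and only if $m\le k$. If $m>k$, then $V>T$ on a nonempty open set.
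\end{corollary}
\begin{proof}
Theorem~\ref{th1} covers $m\le k$. Let $m>k$, and first assume point capture.

Choose $P_1,\dots,P_{k+1}$ with $\|P_i\|=\delta_i$ and $P_1\in\R^k$, such that $\mathcal Q=\conv\{p_1,\dots,p_{k+1}\}$ has $0$ in its interior but does not contain $\B(0,1)$. For $k=1$, take $p_1=\delta_1$ and $p_2=-1/2$, which is possible because $n\ge2$. For $k\ge2$, take a simplex in $\R^k$ with $0$ in its interior and no vertex on the $k$th axis. Multiply the $k$th coordinates by a small positive number, and then rescale the vertices to lengths $\delta_i$. The resulting simplex lies in a thin slab and still has $0$ in its interior. Place any other pursuers so that $\|P_i\|>\delta_i$.

The unit vector $e=P_1/\delta_1$ is interior to $\mathcal Q$. Hence every nonzero $w\in\B(e,1)$ satisfies
\[
\|w\|^2\le2\ip{w}{e}<2\max_{i\le k+1}\ip{w}{p_i},
\]
and so $\|w-P_i\|<\delta_i$ for some $i\le k+1$. The same conclusion holds for all small nonzero $w\in\R^k$, because $0$ is interior to $\mathcal Q$. The closed balls of radii $\delta_i$ about the $P_i$ therefore cover a neighborhood of $\B(e,1)$ in $\R^k$. In particular, they cover $\B(E,1)$ for $E=(1-\eta)e$ with small $\eta>0$. By Lemma~\ref{l1}(b), this state $\bm{x}$ has $T=1$, and $0$ is a last point. Theorem~\ref{th2}(i) gives $V>T$.

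For general radii, write $V_0,T_0$ for the point-capture quantities and scale this state by a large factor $c$. By Remark~\ref{r1},
\[
V(c\bm{x})\ge cV_0(\bm{x})-\frac{\max_i\rho_i}{\delta-1}>cT_0(\bm{x})\ge T(c\bm{x}).
\]
Finally, $\{V>T\}$ is open because $V$ is continuous and $T$ is upper semicontinuous.
\end{proof}

\begin{remark}
Consider case (i) of Theorem~\ref{th2} with exactly $k+1$ active pursuers, and suppose that $V=T$. The point $y$ lies between $p_i$ and the opposite boundary point of $\B(y,T)\subseteq\mathcal Q$. Its $i$th barycentric coordinate in $\mathcal Q$ is therefore at least $T/(T+\|p_i-y\|)\ge1/(1+\delta_i)$. It follows that $\sum_{i\in\mathcal I}1/(1+\delta_i)\le1$. So for point capture of a planar evader by three pursuers with speed ratios below $2$, a last point with $\|y-E\|<T$ (the Voronoi-vertex solution of \cite{VM19}) \emph{never} gives the value.
\end{remark}

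\section{PE game on a line}\label{s5}

We now take $k=1$ and $m=2$, with arbitrary $n$, speeds $\delta_i>1$ and radii $\rho_i\ge0$. By Corollary~\ref{cor}, isochrones do not solve this game when $n\ge2$.

A \emph{configuration} is a tuple $\xi=(L,R,X_1,X_2)$ with real $L\le R$ and $X_i\in\R^n$. It describes pursuers at $X_1,X_2$ and an evader at the midpoint of $[L,R]$, with time $s=(R-L)/2$ left. Thus $[L,R]$ is the set of possible final positions of the evader.

Pursuer $i$ \emph{reaches} a point $a\in[L,R]$ if $\|X_i-a\|\le\delta_is+\rho_i$. It \emph{secures} an interval $[\alpha,\beta]\subseteq[L,R]$ of half-length $\sigma$ if there is $Y\in\R^n$ with
\begin{align}
\begin{split}
\|Y-X_i\|&\le\delta_i(s-\sigma),\\
\max\{\|Y-\alpha\|,\|Y-\beta\|\}&\le\delta_i\sigma+\rho_i .
\end{split}\label{sec}
\end{align}
By the triangle inequality, a pursuer that secures an interval reaches both of its endpoints.

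Let $K_i$ be the set of configurations in which pursuer $i$ reaches $L$ and $R$. For $\{i,j\}=\{1,2\}$, let $K_{ij}$ be the set of configurations for which there are $a,b\in[L,R]$ such that
\begin{itemize}
\item pursuer $j$ reaches $a$, and pursuer $i$ secures $[L,a]$;
\item pursuer $i$ reaches $b$, and pursuer $j$ secures $[b,R]$.
\end{itemize}
Every constraint is linear or bounds the norm of an affine expression by an affine expression, jointly in $\xi$ and the auxiliary variables. So each of the four sets is convex. Each is closed, because the auxiliary variables are bounded when $\xi$ is bounded. Put $K=K_1\cup K_2\cup K_{12}\cup K_{21}$.

A configuration $\xi'=(L',R',X_1',X_2')$ with time $s'$ left is a \emph{successor} of $\xi$ if $[L',R']\subseteq[L,R]$ and $\|X_i'-X_i\|\le\delta_i(s-s')$ for $i=1,2$. This relation is transitive, and the successors of $\xi$ form a convex set containing $\xi$.

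\begin{lemma}\label{l3}
If $\xi\in K$ and $[L',R']\subseteq[L,R]$, then $\xi$ has a successor in $K$ with interval $[L',R']$.
\end{lemma}
\begin{proof}
We can shorten the interval at one end and then at the other. By reflection, it suffices to treat $L'=L$. If pursuer $i$ reaches $a$ and $0\le\sigma\le s$, then moving toward $a$ gives a point $Z$ with
\begin{align}
\|Z-X_i\|\le\delta_i(s-\sigma),\qquad\|Z-a\|\le\delta_i\sigma+\rho_i .\label{toward}
\end{align}

Suppose that $\xi\in K_i$. Taking $a=L$ and $\sigma=0$ in \eqref{toward}, and leaving the other pursuer at rest, gives a successor in $K_i$ with interval $[L,L]$. A convex combination of it with $\xi$ has interval $[L,R']$, lies in $K_i$, and is a successor of $\xi$.

Otherwise we may assume that $\xi\in K_{12}$, after renaming the pursuers. Take $a$ from the definition, and let $\sigma=(a-L)/2$. Let $Y$ satisfy \eqref{sec} for pursuer~1 and $[L,a]$. Let $Z$ satisfy \eqref{toward} for pursuer~2. Then $\xi_a=(L,a,Y,Z)$ is a successor of $\xi$, and it lies in $K_1$.

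It also lies in $K_{12}$, with both auxiliary points equal to $a$. Indeed, in $\xi_a$ pursuer~1 reaches $a$ and secures $[L,a]$ without moving, while pursuer~2 reaches $a$ and hence secures $[a,a]$.

If $R'\ge a$, take a convex combination of $\xi$ and $\xi_a$ in $K_{12}$. If $R'<a$, apply the first case to $\xi_a$.
\end{proof}

\begin{theorem}[Game on a line]\label{th3}
For $k=1$ and $m=2$, the value at every state is
\begin{align}
V=\min\{t\ge0:\ (E-t,E+t,P_1,P_2)\in K\}.\label{line}
\end{align}
Thus $V$ is the smallest of the optimal values of four second-order cone programs.
\end{theorem}
\begin{proof}
Write $\xi(t)=(E-t,E+t,P_1,P_2)$.

First suppose that $\xi(t)\in K$, and let $h=t/N$ for a positive integer $N$. The intervals with centers $E(jh)$ and half-lengths $t-jh$, $0\le j\le N$, are nested. The pursuers wait during $[0,h]$. At each time $jh$, $1\le j\le N$, they use Lemma~\ref{l3} to choose a successor in $K$ of the previous configuration, with the $j$th interval. They move to its positions during $[jh,(j+1)h]$.

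The final interval is the single point $E(t)$. So at time $t+h$ some pursuer $i$ is within $\rho_i$ of $E(t)$, and hence within $\rho_i+h$ of the evader. This gives $V\le t+h+h/(\delta-1)$. Letting $N\to\infty$ yields $V\le t$.

Conversely, let $t>V$, and fix a strategy that always captures by time $t$. We claim that, in $\xi(t)$, if pursuer $j$ reaches no point of $[\alpha,\beta]\subseteq[L,R]$, then the other pursuer $i$ secures $[\alpha,\beta]$.

Let $\sigma=(\beta-\alpha)/2$. The evader can move with constant velocity to the midpoint of $[\alpha,\beta]$ in time $t-\sigma$, and then run to either endpoint. By nonanticipation, $Y=P_i(t-\sigma)$ is the same in both plays. In each play some pursuer is within its radius of the evader at time $t$, and it cannot be pursuer $j$. Hence $Y$ satisfies \eqref{sec}, which proves the claim.

Let $G_i$ be the set of points of $[L,R]$ that pursuer $i$ reaches. It is a closed interval or is empty. The claim for single points gives $G_1\cup G_2=[L,R]$. If some $G_i$ contains both endpoints, then $\xi(t)\in K_i$.

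Otherwise $G_i=[L,b]$ and $G_j=[a,R]$ for a suitable order $i,j$, with $a>L$ and $b<R$. By the claim, pursuer $i$ secures $[L,a']$ for every $a'\in[L,a)$. By compactness it secures $[L,a]$. In the same way pursuer $j$ secures $[b,R]$, so $\xi(t)\in K_{ij}$.

Thus $\xi(t)\in K$ for all $t>V$. Since $K$ is closed, $\xi(V)\in K$.
\end{proof}

\begin{remark}
The proof shows what isochrones miss in this game. The evader can keep a whole interval of final positions available until one pursuer becomes irrelevant. It then plays the one-pursuer game of \cite{Li} against the other.
\end{remark}

\section{EXAMPLES}\label{s6}

Both examples use point capture and are computed exactly.

First, let $k=2$ and $n=3$. Three pursuers of speed $\delta$ start at altitude $z$ above the vertices of an equilateral triangle with center $E$ and circumradius $r$. Let $t_0=\sqrt{r^2+z^2}/\delta$, and suppose that $t_0\le r$. At time $t_0$ the pursuers can reach the discs $\B(p_i,r)$, which cover $\B(E,r)$. Hence $T=t_0$, and $E$ is a last point. The inradius of the triangle is $r/2$, so Theorem~\ref{th2} gives
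\[
V=T\iff\delta\ge2\sqrt{1+z^2/r^2}.
\]
In particular, for $z=0$ the geometric capture time $r/\delta$ is the value exactly when $\delta\ge2$.

Second, let $k=1$, $n=2$, $\delta_1^2=\delta_2^2=21/5$, and
\[
E=0,\quad P_1=(-6,52/\sqrt5),\quad P_2=(6,52/\sqrt5).
\]
At time $\sqrt{412/3}$ the pursuers can reach the intervals $[-12,0]$ and $[0,12]$ of the line, so this time is $T$. Equal weights minimize \eqref{tl} and give $U=\sqrt{721}/2$.

For $t=12$, pursuer~2 reaches $a=-2$, and pursuer~1 secures $[-12,-2]$ with $Y=(-7,20/\sqrt5)$. All four norm constraints hold with equality. By symmetry, $\xi(12)\in K_{12}$.

For $t<12$, neither pursuer reaches the endpoint farther from it, which excludes $K_1$, $K_2$ and $K_{21}$. For $K_{12}$, bound each of the four norms from below by the component in the direction that is tight at $t=12$. Eliminating $Y$ gives
\[
27t\ge326.8+1.4a,\qquad a\ge73.6-6.3t,
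\]
and hence $t\ge12$. Therefore
\[
T\approx11.72\;<\;V=12\;<\;U\approx13.43 .
\]

\section{CONCLUSIONS}\label{s7}

For $n\ge2$, the isochron solution of \cite{Li} extends to all states of a team of faster pursuers exactly when their number does not exceed the dimension of the evader's space. For larger teams with point capture, a convexity test at one last point decides whether it gives the value. For two pursuers against an evader on a line, the value is given by \eqref{line} at every state.

Two questions remain open here. When $V>T$ and $m\ge3$, we have only the bounds \eqref{bounds} on the value. We also have no necessary and sufficient test for general teams with positive capture radii, since the proof of Theorem~\ref{th2} relies on scale invariance.

\end{document}
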